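# Minimax hazard rate estimation under interval sampling and the optimal placement of the sampling intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interval sampling a lifetime is recorded only if its terminating event falls between two calendar dates, so the data are doubly truncated. Smooth estimators of the hazard rate have been found to be very unstable when the two dates are close. We determine the minimax risk for the hazard rate at a point when events are recorded on an arbitrary set of dates and the distribution of the birth dates is unknown. Up to constants free of the calendar and of the sample size $n$, the risk is given by an explicit formula in the Fourier transform of the calendar. For one interval of length $\tau$ the complete-data risk is increased by $1/(n\tau^2)$, however smooth the birth process is, and repeating the interval with a fixed period does not help. This loss can be removed by design. We find the best rate attainable with $k$ intervals of length $\tau$, for all $k$, $\tau$ and $n$. Four intervals, however short, give the complete-data rate if their dates are tuned to $n$, and five do so with dates fixed in advance. Neither number can be reduced unless the birth density is smoother than the lifetime density.

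## 1 Introduction

Many studies of age at diagnosis enrol the patients who are diagnosed during a given period. The EPIHeart study of acute coronary syndrome (ACS), for example, recruited 939 patients aged 30 to 94 over 1.42 years (Moreira et al., 2021). Other registries open repeatedly: the French FAST-MI programme comprises five one-month surveys, five years apart (Puymirat et al., 2017). In such studies an age may be frequent in the sample because the risk is high at that age, or because the corresponding birth cohort is large. Estimating the hazard rate requires separating these two causes.

With a single sampling interval the ages are doubly truncated. The nonparametric maximum likelihood estimator (NPMLE) of Efron and Petrosian (1999) was analysed by Shen (2010) and by de Uña-Álvarez and Van Keilegom (2021). It may fail to exist or to be unique (Vardi, 1985; Xiao and Hudgens, 2019). Moreira and de Uña-Álvarez (2012) studied kernel density estimation. Bamio and de Uña-Álvarez (2026) considered smoothing splines, and noted that primitive conditions for their convergence rates are lacking. Lee et al. (2015) obtained one-dimensional rates for a closely related multiplicative density model. All these results concern a fixed observation scheme. We know of none that gives the attainable accuracy as a function of the scheme.

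Moreira et al. (2021) introduced nonparametric and semiparametric kernel estimators of the hazard rate. They argued that both behave asymptotically as if the sampling probabilities were known. Yet their nonparametric estimator deteriorated sharply in simulations with narrow intervals, and was of little use for the ACS data. They suggested that short intervals carry little information, and recommended modelling the truncation distribution. This raises three questions. How much information do given sampling dates provide? How much is gained from assumptions on the truncation distribution? Can a study with a short observation time be accurate without such assumptions?

In this paper we answer these questions in the minimax sense. Theorem 1 gives the minimax risk for every sampling calendar and every pair of smoothness indices, at least one, of the lifetime and truncation densities. Its constants do not depend on the calendar, so the risk can be minimized over calendars. Theorem 2 does this for any number of intervals of any length.

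Several ideas come from other areas. Diophantine approximation governs the rates in boxcar deconvolution (Johnstone and Raimondo, 2004), where badly approximable vectors have been used to choose channels (De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011). Those are periodic linear problems with a known operator. Our problem is nonperiodic and nonlinear, and has an unknown nuisance function. Shifted exposures are also used in astronomy to separate an image from a detector gain (Kuhn et al., 1991). Our estimator combines the duality of optimal recovery (Donoho, 1994) with the indicator instruments of Domínguez and Lobato (2004).

Section 2 introduces the model and the estimator. Section 3 gives the minimax risk and Section 4 the optimal calendars. Section 5 returns to the ACS study, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation and estimators

### 2.1 Sampling calendars

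The unit of time is the length of the age range. Let $X^*$ be the age at the event, with density $f$ on $[0,1]$, distribution function $F$ and hazard rate $\lambda=f/(1-F)$. Let $U^*$ be the age of the individual at date $0$, which is negative for later births. We assume that $U^*$ is independent of $X^*$, with density proportional to $g$ on $[-1/2,1]$.

The event occurs at date $T^*=X^*-U^*$, and is recorded if $T^*$ belongs to a known set $W\subset[0,1/2]$. For $W=[0,\tau]$ this is the usual condition $U^*\le X^*\le U^*+\tau$. If $\mu$ is the uniform distribution on $W$, a recorded pair $(X,T)$ has law

$$P_{f,g}(dx,dt)=\alpha^{-1}f(x)\,g(x-t)\,dx\,\mu(dt),\tag{1}$$

where $\alpha$ is a normalizing constant. We allow $\mu$ to be any known probability measure on $[0,1/2]$, and call it the *calendar*. The data are $n\ge2$ independent pairs $(X_i,T_i)$ with law (1), and $U_i=X_i-T_i$. We write $P_0$ and $E_0$ for the law and expectation when $f=g=1$.

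The main example consists of $k$ intervals of length $\tau\in[0,1/4]$, starting at dates $0=t_1\le\dots\le t_k\le 1/2-\tau$. Its calendar $\mu(\mathbf t,\tau)$ is the average of the uniform laws on the intervals $[t_j,t_j+\tau]$. For $\tau=0$ these laws are point masses.

For $s\ge1$, let $\|\phi\|_{(s)}$ be the norm of the Hölder space $C^s$. It is the sum of the supremum norms of the derivatives of orders $0,\dots,l$, where $l=\lceil s\rceil-1$, and of the $(s-l)$-Hölder constant of $\phi^{(l)}$. Fix $\beta,\gamma\ge1$, $M>0$ and $x_0\in(0,1)$. The assumptions are:

- (A1) $f$ is a density on $[0,1]$ with $\|\log f\|_{(\beta)}\le M$.
- (A2) $g$ is a function on $[-1/2,1]$ with $\|\log g\|_{(\gamma)}\le M$.

The minimax risk is

$$R_n(\mu)=\inf_{\widehat\lambda}\ \sup_{f,g}\ E_{f,g}\big(\widehat\lambda-\lambda(x_0)\big)^2 .$$

Throughout, $s=\max(\beta,\gamma)$. Unless otherwise stated, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta,\gamma,M,x_0$.

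### 2.2 The variance function of a calendar

For real $z$ and integers $Q\ge1$ define

$$\psi(z)=1-\Big|\int e^{2\pi izt}\mu(dt)\Big|^2,\qquad \Gamma(Q)=\max_{1/4\le L\le1/2}\ \sum_{q=1}^Q\frac1{\psi(q/L)},\tag{2}$$

with $1/0=\infty$. The maximum is attained, and $\Gamma(Q)\ge Q$.

To interpret (2), perturb $\log f$ by a wave of frequency $z$. A perturbation of $\log g$ can cancel part of its effect on (1), and $\psi(z)$ measures the fraction of its energy that remains. With complete data, estimating $Q$ frequencies costs a variance of order $Q/n$. Here the cost will be $\Gamma(Q)/n$.

### 2.3 The hazard function estimator

We cannot start from the NPMLE. Its existence and uniqueness require that $X_j-U_1\in W$ for some $j\neq1$ (Vardi, 1985). For $k$ intervals this event has probability at most $Cnk\tau$, which is small when the intervals are very short. Instead we estimate the reciprocal of the smoother of the two factors in (1). There are two cases.

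- **Case A** ($\gamma\le\beta$). Put $(Y,Z)=(X,U)$, $(v,\bar v)=(f,g)$, $J=[0,1]$ and $\mathcal A\phi=\phi$.
- **Case B** ($\gamma>\beta$). Put $(Y,Z)=(U,X)$, $(v,\bar v)=(g,f)$, $J=[-1/2,1]$ and $\mathcal A\phi(x)=\int\phi(x-t)\mu(dt)$.

In both cases $dP_{f,g}/dP_0=\alpha^{-1}v(Y)\bar v(Z)$, and $\mathcal A$ maps $C^s(J)$ into $C^s[0,1]$ with norm at most one. Let $e_0,e_1,\dots$ be the orthonormal cosine basis of $L^2[x_0,1]$, and put

$$\ell_j(\Phi)=\int_{x_0}^1e_j(x)\{\Phi(x)-\Phi(x_0)\}\,dx .$$

**Proposition 1.** *Suppose that $\Gamma(Q)<\infty$. There are functions $a_j=a_j(U,X)$, $j\ge0$, not depending on $f$ or $g$, such that*

$$E_0[a_j\mid Z]=0,\qquad E_0a_j^2\le C\,\Gamma(Q),\qquad \big|\ell_j(\mathcal A\phi)-E_0[a_j\phi(Y)]\big|\le CQ^{-s}\|\phi\|_{(s)}$$

*for all $\phi\in C^s(J)$.*

If $\Gamma(1)=\infty$, set $\widehat\lambda=0$. Otherwise let $Q$ minimize $Q^{-2s}+\Gamma(Q)/n$. Let

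$$\mathcal W=\{w\in C^s(J):\ \|w\|_{(s)}\le M_1,\ w\ge1/M_1\},$$

with $M_1$ so large that $\mathcal W$ contains $1/v$ for every admissible $v$. With $n_1=\lfloor n/2\rfloor$, define

$$S_j(w)=\sup_z\Big|\frac1{n_1}\sum_{i\le n_1}a_j(U_i,X_i)\,w(Y_i)\,I(Z_i\le z)\Big|,\qquad S(w)=\Big\{\sum_{j=0}^n\frac{S_j(w)^2}{(1+j)^2}\Big\}^{1/2}.$$

Both $S$ and $\mathcal W$ are convex. Let $\widehat w$ minimize $S$ over $\mathcal W$ to within $1/n$. For measurability, take the first such element of a fixed sequence that is dense in $\mathcal W$ for the supremum norm.

In Case A the estimator is

$$\widehat\lambda=\frac{1/\widehat w(x_0)}{\int_{x_0}^1dx/\widehat w(x)} .\tag{3}$$

In Case B it is the weighted kernel estimator

$$\widehat\lambda=\frac{\sum_{i>n_1}K_h(x_0-X_i)\,\widehat w(U_i)}{\sum_{i>n_1}I(X_i\ge x_0)\,\widehat w(U_i)},\tag{4}$$

projected onto $[0,e^{2M}/(1-x_0)]$ and set to zero if the denominator vanishes. Here $K_h=K(\cdot/h)/h$ and $h=\min(x_0,1-x_0)\,n^{-1/(2\beta+1)}$. The kernel $K$ is bounded, is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. The estimator is defined for every sample.

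## 3 The minimax risk: main properties

**Theorem 1.** *Under (A1) and (A2), for every calendar $\mu$ and every $n\ge2$,*

$$R_n(\mu)\asymp n^{-2\beta/(2\beta+1)}+r_n(\mu),\qquad r_n(\mu)=1\wedge\min_{Q\ge1}\Big\{Q^{-2s}+\frac{\Gamma(Q)}n\Big\}.\tag{5}$$

*The constants do not depend on $\mu$ or $n$, and the estimator of Section 2.3 attains the bound. If $\gamma\le\beta$, the result also holds when (A2) is replaced by a bound on the supremum norm and the total variation of $\log g$.*

*Proof.* See the Appendix.

The first term of (5) is the complete-data rate. The second is the price of not knowing the birth process. Smoothness of $g$ affects the rate only when it exceeds that of $f$. In particular, jumps in the birth rate cost nothing in Case A.

**Corollary 1.**

*(i) For a fixed calendar, $R_n(\mu)\to0$ if and only if $\mu$ is not concentrated on an arithmetic progression.*

*(ii) For one interval of length $\tau$,*

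$$R_n(\mu)\asymp n^{-2\beta/(2\beta+1)}+\min\{1,(n\tau^2)^{-1}\}.\tag{6}$$

*The same holds for any number of intervals whose dates are multiples of some $y\in(0,1/2]$, with constants that depend also on $y$.*

Consider twice differentiable densities, as in Moreira et al. (2021). With one interval, the rate obtained with known sampling probabilities is attainable exactly when $\tau$ is at least of order $n^{-1/10}$. No value of $\gamma$ changes this.

A parametric truncation model need not change it either. For $f\propto e^{\theta x}$ and $g\propto e^{-\theta u}$, the law (1) has $P_0$-density proportional to $e^{\theta t}$. For small $\theta$, its $\chi^2$ divergence from $P_0$ is at most $C\theta^2\tau^2$, while $\lambda(x_0)$ moves by an amount of order $|\theta|$. Thus the second term of (6) is already present when the birth rate is known to be exponential.

## 4 Optimal sampling calendars

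The second term of (6) might suggest that a long observation time is indispensable. The next theorem shows that it is not. Define

$$\begin{aligned}
H_0(Q,\tau)&=Q+\tau^{-2}, & H_1(Q,\tau)&=Q+\tau^{-1}\log(1+\tau Q^2),\\
H_2(Q,\tau)&=Q\log\big(2+\min\{Q,(\tau Q)^{-1}\}\big),\quad & H_d(Q,\tau)&=Q\quad(d>2),
\end{aligned}$$

taking limits at $\tau=0$. Let $\rho_{n,d}(\tau)$ be the rate $n^{-2\beta/(2\beta+1)}+r_n$ of (5) with $H_d(Q,\tau)$ in place of $\Gamma(Q)$. In particular, $\rho_{n,0}(\tau)$ has the order (6). For $k\ge2$ and $0<D\le1/4$ consider the dates

$$t_1=0,\qquad t_j=D\,2^{-(k-j)/(k-1)},\quad j=2,\dots,k.\tag{7}$$

**Theorem 2.** *Assume (A1) and (A2). The following statements hold uniformly in $n\ge2$ and $\tau$, with constants that may depend on $k$.*

*(i) (Dates tuned to the study.) For every $k\ge1$,*

$$\inf_{\mathbf t}R_n(\mu(\mathbf t,\tau))\asymp\rho_{n,k-1}(\tau).$$

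*For $k\ge2$ this order is attained by (7) with $D=c_0\max\{Q^{-1/(k-1)},\tau^{1/k}\}$. Here $Q$ is the minimizer in the definition of $\rho_{n,k-1}(\tau)$, and $c_0>0$ depends only on $k$.*

*(ii) (Fixed dates.) For $k\ge2$ and any dates with $t_k>0$,*

$$R_n(\mu(\mathbf t,\tau))\ge c\,\rho_{n,k-2}(\tau),$$

*where $c$ depends also on $t_k$. The dates (7), with any fixed $D$, attain this order.*

*(iii) (Given span.) Every calendar supported on an interval of length $D$ has $R_n(\mu)\ge c\,\rho_{n,0}(D)$. The five dates*

$$0,\quad 2^{-3/4}D,\quad 2^{-1/2}D,\quad 2^{-1/4}D,\quad D$$

*give $R_n\le C\rho_{n,0}(D)$, uniformly in $D\le1/4$. So do the dates $0,\omega_1D,\omega_2D,\omega_3D,D$ for almost every $\omega\in[0,1]^3$, with $C$ depending on $\omega$.*

*Proof.* See the Appendix.

By (iii), five instantaneous surveys are as informative in rate as any calendar with the same span and sample size, including continuous observation.

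Table 1 spells out (i) and (ii) for $\gamma\le\beta$, with $h_n=n^{-1/(2\beta+1)}$. Each $H_d$ increases in $Q$ and satisfies $H_d(2Q,\tau)\le4H_d(Q,\tau)$. Hence the complete-data rate holds exactly when $H_d(1/h_n,\tau)=O(1/h_n)$, which gives the third column.

**Table 1.** Best possible performance with $k$ sampling intervals when $\gamma\le\beta$.

| $k$, tuned dates | $k$, fixed dates | Smallest order of $\tau$ giving the complete-data rate | Minimax risk at $\tau=0$ |
|---|---|---|---|
| 1 | 1 or 2 | $h_n^{1/2}$ | $1$ |
| 2 | 3 | $h_n\log(1/h_n)$ | $n^{-\beta/(\beta+1)}$ |
| 3 | 4 | $h_n$ | $(n^{-1}\log n)^{2\beta/(2\beta+1)}$ |
| 4 or more | 5 or more | no restriction | $n^{-2\beta/(2\beta+1)}$ |

Theorem 2 also measures the value of smoothness of the truncation density. At $\tau=0$, the designs of the third row reach the complete-data rate if and only if $\gamma>\beta$. Those of the second row do so if and only if $\gamma\ge2\beta$. Those of the first row never do.

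The numbers four and five have an informal explanation. Comparisons within a birth cohort link ages that differ by some $t_j-t_l$, and chains of comparisons form a random walk on $\mathbb Z^{k-1}$. With fixed dates, the bounded age range removes one dimension. The sum (2) resembles the Chung–Fuchs (1951) integral for this walk, and the complete-data rate corresponds to transience, which begins in dimension three.

## 5 Illustration: the ACS study

For EPIHeart, $\tau=1.42/64$ and $n=939$, so $n\tau^2\approx0.46$. This places the study in the range where the rate (6) is of order one, in line with the very wide nonparametric confidence bands reported by Moreira et al. (2021).

Our constants are not explicit, but an exact calculation is possible in the submodel $f\propto e^{\theta x}$, $g\propto e^{\kappa u}$. There $X$ and $T$ are independent, with natural parameters $\theta+\kappa$ and $-\kappa$. At $\theta=\kappa=0$ the Cramér–Rao bound for $\theta$ is therefore

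$$n^{-1}\{1/\mathrm{Var}_0(X)+1/\mathrm{Var}_0(T)\}.$$

For the EPIHeart calendar this is a standard error of $0.080$ per year, or a factor of $2.2$ in the density per decade of age. Now split the same 1.42 years into five intervals starting at years 0, 9.5, 11.3, 13.5 and 16, as in (7). The standard error becomes $0.006$. Any widely spread calendar improves the estimation of this one trend. The irregular spacing is what protects against all the other perturbations of $f$ and $g$.

## 6 Conclusions

The accuracy with which a hazard rate can be estimated under interval sampling is determined, up to constants, by the function $\Gamma$ of the calendar. The loss caused by one narrow interval affects every estimator, and smoothness of the truncation density does not remove it. A few suitably placed intervals do remove it, however short they are.

These conclusions have limits. They concern rates at an interior point, with densities bounded away from zero and known smoothness parameters. Sharp constants, adaptation and the numerical performance of (3) and (4) have not been studied. Also, the independence of lifetime and birth date, which is standard under double truncation, must hold over the whole span of the calendar. This becomes more demanding as the span grows, and Theorem 2(iii) says how long the span has to be.

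## Appendix

### An inequality for increments

Let $\nu$ be the law of $T-T'$, where $T$ and $T'$ are independent with law $\mu$, and let $\sigma^2=\int y^2\nu(dy)$. Since $\psi(z)=\int(1-\cos2\pi zy)\,\nu(dy)\le2\pi^2z^2\sigma^2$,

$$\Gamma(Q)\ge1/\psi(2)\ge(8\pi^2\sigma^2)^{-1}.\tag{8}$$

For a function $\Phi$ on $[0,1]$ and $|y|\le1/2$, put $I_y=\{x\in[0,1]:x+y\in[0,1]\}$ and

$$\Delta(y)=\int_{I_y}\{\Phi(x+y)-\Phi(x)\}^2dx,\qquad \mathcal E=\mathcal E(\Phi)=\int\Delta\,d\nu .$$

**Lemma 1.** *If $\Gamma(Q)<\infty$ and $\Phi\in C^s[0,1]$, then*

$$\int_0^1\{\Phi(x)-\Phi(x_0)\}^2dx\le C\big\{Q^{-2s}\|\Phi\|_{(s)}^2+\Gamma(Q)\,\mathcal E(\Phi)\big\}.$$

*Proof.* We replace $\Phi$ by a periodic function with comparable increments. The period is chosen according to $\Phi$.

*Step 1: the period.* By (8), $\sigma>0$. Since $\Delta$ is even, some $y_0\in(0,1/2]$ satisfies $\Delta(y_0)\le y_0^2\mathcal E/\sigma^2$. Otherwise, integration against $\nu$ would give $\mathcal E>\mathcal E$. Let $N=\lfloor1/(2y_0)\rfloor$ and $L=Ny_0\in[1/4,1/2]$. Telescoping and Minkowski's inequality give $\Delta(L)\le N^2\Delta(y_0)\le\mathcal E/(4\sigma^2)$.

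For real $x$ write $x^j=x+jL$, $j\in\mathbb Z$. Let $\Omega(x)$ be the oscillation of $\Phi$ over those $x^j$ that lie in $[0,1]$. There are at most five of them, so

$$\int_0^L\Omega^2\le4\Delta(L)\le\mathcal E/\sigma^2.\tag{9}$$

*Step 2: periodization.* Put $\eta=\min(x_0,1-x_0)/8$ and $b=x_0(1-L)$. Let $\chi$ be the convolution of the indicator of $[b,b+L]$ with a fixed smooth density supported on $[-\eta,\eta]$. Then $\chi\ge0$ is supported in $[\eta,1-\eta]$, $\chi(x_0)=1$, and $\sum_j\chi(x^j)=1$ for all $x$. Its derivatives are bounded uniformly in $L$. The function

$$\widetilde\Phi(x)=\sum_j\chi(x^j)\Phi(x^j)$$

has period $L$ and satisfies

$$\|\widetilde\Phi\|_{(s)}\le C\|\Phi\|_{(s)},\qquad\widetilde\Phi(x_0)=\Phi(x_0),\qquad|\Phi-\widetilde\Phi|\le\Omega\ \text{ on }[0,1].\tag{10}$$

*Step 3: increments of $\widetilde\Phi$.* Fix $x$ and $|y|\le1/2$. Put $p_j=\chi(x^j)$, $p_j'=\chi(x^j+y)$ and $m_j=\min(p_j,p_j')$. Then

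$$\theta:=\sum_j(p_j-m_j)=\sum_j(p_j'-m_j)=1-\sum_jm_j\le C|y| .$$

The interval $I_y$ has length at least $1/2\ge L$, so it contains some $x^l$. Omitting terms with zero weight,

$$\begin{aligned}
\widetilde\Phi(x+y)-\widetilde\Phi(x)={}&\sum_jm_j\{\Phi(x^j+y)-\Phi(x^j)\}+\theta\{\Phi(x^l+y)-\Phi(x^l)\}\\
&+\sum_j(p_j'-m_j)\{\Phi(x^j+y)-\Phi(x^l+y)\}-\sum_j(p_j-m_j)\{\Phi(x^j)-\Phi(x^l)\}.
\end{aligned}$$

Consequently,

$$|\widetilde\Phi(x+y)-\widetilde\Phi(x)|\le\max_{j:\,x^j\in I_y}|\Phi(x^j+y)-\Phi(x^j)|+C|y|\{\Omega(x+y)+\Omega(x)\}.$$

By (9), the integral of the square over $x\in[0,L]$ is at most $C\{\Delta(y)+y^2\mathcal E/\sigma^2\}$. Let $c_q$ be the Fourier coefficients of $\widetilde\Phi$. Integrating against $\nu$ and using Parseval's identity, we get

$$2\sum_{q\in\mathbb Z}\psi(q/L)|c_q|^2=\frac1L\iint_0^L\{\widetilde\Phi(x+y)-\widetilde\Phi(x)\}^2dx\,\nu(dy)\le C\mathcal E.\tag{11}$$

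*Step 4: conclusion.* Fix a smooth even function $\vartheta$ with values in $[0,1]$, equal to one near zero and supported on $[-1,1]$. The polynomial $\sum_q\vartheta(q/Q)c_qe^{2\pi iqx/L}$ is the convolution of $\widetilde\Phi$ with a Schwartz kernel at scale $L/Q$. This kernel has integral one and vanishing moments of all positive orders. By Taylor's formula, the polynomial is uniformly within $CQ^{-s}\|\widetilde\Phi\|_{(s)}$ of $\widetilde\Phi$. The Cauchy–Schwarz inequality and (11) now give

$$\sup|\widetilde\Phi-c_0|\le CQ^{-s}\|\Phi\|_{(s)}+2\sum_{q=1}^Q|c_q|\le CQ^{-s}\|\Phi\|_{(s)}+C\{\Gamma(Q)\mathcal E\}^{1/2}.$$

By (10), $|\Phi(x)-\Phi(x_0)|\le\Omega(x)+2\sup|\widetilde\Phi-c_0|$. Finally, $\int_0^1\Omega^2\le C\Gamma(Q)\mathcal E$ by (8) and (9). ∎

### Proof of Proposition 1

A change of variables gives

$$\mathcal E(\Phi)=\iiint I(u+t\in[0,1],\,u+t'\in[0,1])\,\{\Phi(u+t)-\Phi(u+t')\}^2\,du\,\mu(dt)\,\mu(dt').$$

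Add and subtract an arbitrary function $b(u)$ inside the square. This shows that $\mathcal E(\Phi)\le4E_0\{\Phi(X)-b(U)\}^2$.

Put $\mathcal D\phi=\phi(Y)-E_0[\phi(Y)\mid Z]$. In Case A take $b(U)=E_0[\phi(X)\mid U]$. In Case B take $b=\phi$, and note that $E_0[\phi(U)\mid X]=\mathcal A\phi(X)$. In both cases $\mathcal E(\mathcal A\phi)\le4E_0(\mathcal D\phi)^2$. Lemma 1 then yields, for every $j$,

$$|\ell_j(\mathcal A\phi)|\le C_1Q^{-s}\|\phi\|_{(s)}+C_1\Gamma(Q)^{1/2}\|\mathcal D\phi\|_{L^2(P_0)} .$$

Give the space of pairs $(\phi,\zeta)\in C^s(J)\times L^2(P_0)$ the norm $C_1Q^{-s}\|\phi\|_{(s)}+C_1\Gamma(Q)^{1/2}\|\zeta\|_{L^2(P_0)}$. On the graph of $\mathcal D$, the linear functional $(\phi,\mathcal D\phi)\mapsto\ell_j(\mathcal A\phi)$ has norm at most one. The Hahn–Banach and Riesz theorems give

$$\ell_j(\mathcal A\phi)=\Lambda_j(\phi)+E_0[\tilde a_j\,\mathcal D\phi],$$

where $|\Lambda_j(\phi)|\le C_1Q^{-s}\|\phi\|_{(s)}$ and $E_0\tilde a_j^2\le C_1^2\Gamma(Q)$. The functions $a_j=\tilde a_j-E_0[\tilde a_j\mid Z]$ have the required properties. ∎

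### Proof of Theorem 1: upper bound

Both $\widehat\lambda$ and $\lambda(x_0)$ are bounded by a constant, so the risk is always at most $C$. We may thus assume that $\Gamma(Q)<\infty$. Write $E$ for $E_{f,g}$, and note that $\alpha$ and $dP_{f,g}/dP_0$ lie between two positive constants.

*Step 1: population criterion.* Put $\bar S_j(w)=\sup_z|E[a_jw(Y)I(Z\le z)]|$. Since $E_0[a_j\mid Z]=0$, we have $\bar S_j(1/v)=0$.

The function $1/\bar v$ is bounded and of bounded variation, and $Z$ has a density. Hence $1/\bar v(Z)=\int I(Z\le z)\,\varpi(dz)$ almost surely, for a signed measure $\varpi$ of total variation at most $C$. Therefore

$$|E_0[a_j\,(vw)(Y)]|=\alpha\,|E[a_jw(Y)/\bar v(Z)]|\le C\bar S_j(w).$$

Since $\|vw\|_{(s)}\le C$ on $\mathcal W$, Proposition 1 gives

$$|\ell_j(\mathcal A(vw))|\le C\{Q^{-s}+\bar S_j(w)\},\qquad w\in\mathcal W.\tag{12}$$

In Case A, this is the only use of any regularity of $g$ beyond its upper and lower bounds.

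*Step 2: stochastic error.* Let $\mathbb G$ denote the empirical mean over $i\le n_1$ minus the expectation. For any square integrable $\zeta=\zeta(U,X)$,

$$E\sup_z|\mathbb G[\zeta I(Z\le z)]|^2\le16\,E\zeta^2/n_1 .\tag{13}$$

Indeed, symmetrization by random signs costs a factor 4. Given the data, the symmetrized sums ordered by $Z_i$ form a martingale, and Doob's inequality costs another factor 4.

Every $w\in\mathcal W$ satisfies $w(Y)=w(1)-\int_JI(Y\le y)w'(y)\,dy$, with $|w(1)|\le C$ and $|w'|\le C$. Thus $\sup_{w\in\mathcal W}|S_j(w)-\bar S_j(w)|$ is at most

$$\xi_j:=C\sup_z|\mathbb G[a_jI(Z\le z)]|+C\int_J\sup_z|\mathbb G[a_jI(Y\le y)I(Z\le z)]|\,dy .$$

By (13) and Proposition 1, $E\xi_j^2\le C\Gamma(Q)/n$.

*Step 3: error of $\widehat w$.* For a sequence $(b_j)$ put $|b|_*^2=\sum_{j\le n}(1+j)^{-2}b_j^2$. By the definition of $\widehat w$,

$$|\bar S(\widehat w)|_*\le S(\widehat w)+|\xi|_*\le S(1/v)+n^{-1}+|\xi|_*\le2|\xi|_*+n^{-1}.$$

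Let $\widehat\Phi=\mathcal A(v\widehat w)$. By (12), $E|\ell(\widehat\Phi)|_*^2\le C\{Q^{-2s}+\Gamma(Q)/n\}$.

Let $\kappa$ be any function, possibly random, with $\|\kappa\|_{(1)}\le C$. By integration by parts and Bessel's inequality, its cosine coefficients on $[x_0,1]$ satisfy $\sum_j(1+j)^2\kappa_j^2\le C$. Split the series $\sum_j\kappa_j\ell_j(\widehat\Phi)$ at $j=n$. By the Cauchy–Schwarz inequality, the first part is at most $C|\ell(\widehat\Phi)|_*$ in absolute value. The second is at most $C/n$, because $\widehat\Phi$ is bounded. Hence

$$E\Big[\int_{x_0}^1\kappa(x)\{\widehat\Phi(x)-\widehat\Phi(x_0)\}dx\Big]^2\le C\{Q^{-2s}+\Gamma(Q)/n\}.\tag{14}$$

*Step 4: Case A.* Here $\widehat\Phi=f\widehat w$. For $\kappa=1/\widehat w$, the integral in (14) equals $f(x_0)\{1/\lambda(x_0)-1/\widehat\lambda\}$. Both hazards are bounded and $f(x_0)\ge c$, so the upper bound follows.

*Step 5: Case B.* Let $A_n$ and $B_n$ be the numerator and denominator of (4), divided by $n-n_1$. Condition on the first $n_1$ observations. For a new observation and any bounded function $b$,

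$$E[b(X)\widehat w(U)]=\alpha^{-1}\int_0^1bf\widehat\Phi .$$

Moreover $\|f\widehat\Phi\|_{(\beta)}\le C$ and $f\widehat\Phi\ge c$. Put $A=\alpha^{-1}f(x_0)\widehat\Phi(x_0)$ and $B=\alpha^{-1}\int_{x_0}^1f\widehat\Phi\ge c$. The usual bias and variance bounds give

$$E\{(A_n-A)^2+(B_n-B)^2\}\le C\{h^{2\beta}+(nh)^{-1}\}\le Cn^{-2\beta/(2\beta+1)}.$$

Considering separately the events $B_n\ge B/2$ and $B_n<B/2$, we obtain

$$|\widehat\lambda-\lambda(x_0)|\le C|A_n-A|+C|B_n-B|+|A/B-\lambda(x_0)| .$$

The last term equals $\lambda(x_0)\,|\int_{x_0}^1f\{\widehat\Phi-\widehat\Phi(x_0)\}|/(\alpha B)$. It is controlled by (14) with $\kappa=f$. ∎

### Proof of Theorem 1: lower bound

Let $Q$ now be the least positive integer with $\Gamma(Q)\ge nQ^{-2s}$. Then $r_n(\mu)\le CQ^{-2s}$. This is clear if $Q=1$, and otherwise follows by using $Q-1$ in (5).

Let $L$ attain the maximum in (2). Choose probabilities $p_1,\dots,p_Q$ proportional to $1/\psi(q/L)$. If some $\psi(q/L)$ vanishes, put all the mass at that $q$. In either case $\sum_qp_q^2\psi(q/L)=1/\Gamma(Q)$. For a small constant $\epsilon>0$, put $\delta=\epsilon Q^{-s}$ and

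$$\phi(x)=\delta\sum_{q=1}^Qp_q\cos\frac{2\pi q(x-x_0)}L,\qquad\bar\phi(u)=\int\phi(u+t)\,\mu(dt).$$

We compare $(f_0,g_0)=(1,1)$ with $f_1=e^\phi/\int_0^1e^\phi$ and $g_1=e^{-\bar\phi}$. Since $\|\bar\phi\|_{(s)}\le\|\phi\|_{(s)}\le C\epsilon$ on the real line, both pairs satisfy (A1) and (A2) for small $\epsilon$. They also satisfy the total variation version of (A2).

The mean over $[x_0,1]$ of each cosine is $\sin(y)/y$ for some $y\ge4\pi(1-x_0)$, and so it is at most $1-c$. Hence, for small $\epsilon$,

$$\log\frac{\lambda_1(x_0)}{\lambda_0(x_0)}=\delta-\log\Big\{\frac1{1-x_0}\int_{x_0}^1e^\phi\Big\}\ge c\delta-C\delta^2\ge c\delta/2 .$$

The $P_0$-density of $P_{f_1,g_1}$ is $e^\zeta/E_0e^\zeta$, where $\zeta=\phi(X)-\bar\phi(U)$ and $|\zeta|\le2\delta$. Its $\chi^2$ divergence from $P_0$ is therefore at most $CE_0\zeta^2$. The function $u\mapsto\int\{\phi(u+t)-\bar\phi(u)\}^2\mu(dt)$ has period $L$, and by Parseval's identity its mean is $\frac12\delta^2\sum_qp_q^2\psi(q/L)$. Its integral over $[-1/2,1]$ bounds $E_0\zeta^2$. Thus

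$$E_0\zeta^2\le\delta^2/\Gamma(Q)\le\epsilon^2/n .$$

The Kullback–Leibler divergence between the two laws of the sample is then bounded. The two-point method (Tsybakov, 2009, Theorem 2.2) gives $R_n(\mu)\ge c\delta^2\ge c\,r_n(\mu)$.

For the other term of (5), repeat the construction with $g_1=1$, $L=1/2$, $Q=\lceil n^{1/(2\beta+1)}\rceil$, $p_q=1/Q$ and $\delta=\epsilon Q^{-\beta}$. Now $\zeta=\phi(X)$ and $E_0\zeta^2=\delta^2/(2Q)\le\epsilon^2/n$. Hence $R_n(\mu)\ge cn^{-2\beta/(2\beta+1)}$. ∎

### Proof of Corollary 1

For $y\in(0,1/2]$ let $N=\lfloor1/(2y)\rfloor$. Taking $L=Ny$ in (2) gives $\Gamma(Q)\ge1/\psi(1/y)$ for $Q\ge N$. Therefore

$$r_n(\mu)\ge\min\big\{N^{-2s},\ 1/(n\psi(1/y))\big\}.\tag{15}$$

(i) If $\mu$ is concentrated on a progression, then $\psi(1/y)=0$ for some $y\in(0,1/2]$, and (15) applies. Otherwise $\psi$ is continuous and positive on $(0,\infty)$. Then every $\Gamma(Q)$ is finite, and $r_n(\mu)\to0$.

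(ii) For the calendar $\mu(\mathbf t,\tau)$,

$$\psi(z)=1-\Big(\frac{\sin\pi\tau z}{\pi\tau z}\Big)^2\,\Big|\frac1k\sum_je^{2\pi izt_j}\Big|^2 .\tag{16}$$

Thus $\psi(z)\ge c\min(1,\tau^2z^2)$ and $\Gamma(Q)\le C(Q+\tau^{-2})$, which gives the upper bound. If the dates are multiples of $y$, then $\psi(1/y)\le C\tau^2/y^2$, and (15) gives the lower bound. For one interval take $y=1/2$. ∎

### Proof of Theorem 2

Corollary 1 covers $k=1$ in (i) and $k=2$ in (ii). The lower bound in (iii) follows from (8) and Theorem 1, since $\sigma\le D$. For the remaining claims, Theorem 1 reduces the task to comparing $\Gamma$ with $H_d$.

*Step 1: reduction to counting.* Write $\langle\cdot\rangle$ for the distance to the integer lattice in the maximum norm. For $z>0$ put

$$\delta(z)=\max\{\tau z,\langle zt_2\rangle,\dots,\langle zt_k\rangle\}.$$

For $a,b\in[0,1]$ we have $\max(1-a,1-b)\le1-ab\le(1-a)+(1-b)$. Also,

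$$1-\Big|\frac1k\sum_je^{2\pi izt_j}\Big|^2=\frac2{k^2}\sum_{j,l}\sin^2\{\pi z(t_j-t_l)\}\asymp\max_j\langle zt_j\rangle^2 .$$

So (16) gives $\psi(z)\asymp\min\{1,\delta(z)^2\}$, and

$$\Gamma(Q)\asymp Q+\max_L\sum_{q\le Q}\delta(q/L)^{-2}.\tag{17}$$

For $d=1$, $d=2$ or real $d>2$, define

$$m_d(\epsilon)=\min(Q,\epsilon/\tau)\,\epsilon^d,\qquad\epsilon_i=\max\{(i/Q)^{1/d},(i\tau)^{1/(d+1)}\}.$$

Then $m_d(\epsilon_i)=i$, and $m_d(\theta\epsilon)\le\theta m_d(\epsilon)$ for $0<\theta\le1$. We claim that

$$Q+\sum_{i\le Q}\epsilon_i^{-2}\asymp H_d(Q,\tau).\tag{18}$$

- For $d>2$, the sum is at most $\sum_{i\le Q}(Q/i)^{2/d}\le CQ$.
- For $d=2$, the terms with $i\le\tau^2Q^3$ equal $(i\tau)^{-2/3}$ and total at most $3Q$. The others equal $Q/i$. The left side of (18) thus has order $Q\log(2+\min\{Q,(\tau Q)^{-2}\})$, which is the order of $H_2$.
- For $d=1$, the terms equal $1/(i\tau)$ for $i\le\tau Q^2$, and $Q^2/i^2$ afterwards. The sum has order $Q^2$ if $\tau Q^2\le1$, and order $\tau^{-1}\log(1+\min\{\tau Q^2,Q\})$ otherwise. As $\tau Q^2\le Q^2$, both expressions have order $\tau^{-1}\log(1+\tau Q^2)$.

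*Step 2: lower bounds.* Let $d\ge1$ be an integer and let $\omega\in\mathbb R^d$ be arbitrary. Take $i\le Q$ with $i\tau\le1$, so that $\epsilon_i\le1$, and put $B=\lfloor1/\epsilon_i\rfloor$. Then $iB^d\le\min(Q,\epsilon_i/\tau)$.

Divide the torus into $B^d$ cubes of side $1/B\le2\epsilon_i$. One cube contains $p\omega$ for at least $i+1$ values of $p\in\{0,\dots,iB^d\}$. Subtracting the smallest of these values from the others, we find $i$ integers $p\in[1,Q]$ with $\max(\tau p,\langle p\omega\rangle)\le2\epsilon_i$. The terms of (18) with $i\tau>1$ total at most $Q$. Hence

$$Q+\sum_{p\le Q}\max(\tau p,\langle p\omega\rangle)^{-2}\ge cH_d(Q,\tau).\tag{19}$$

For (i), take $L=1/2$ in (17) and $\omega=(2t_2,\dots,2t_k)$ in (19). This gives $\Gamma(Q)\ge cH_{k-1}(Q,\tau)$ for all dates.

For (ii) with $k\ge3$, take $N=\lfloor1/(2t_k)\rfloor$, $L=Nt_k$ and $\omega=(t_2,\dots,t_{k-1})/t_k$. Then

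$$\delta(Np/L)=\max(\tau p/t_k,\langle p\omega\rangle).$$

For $Q\ge N$, apply (19) with $\lfloor Q/N\rfloor$ in place of $Q$, and use $H_d(2Q,\tau)\le4H_d(Q,\tau)$. This gives $\Gamma(Q)\ge cH_{k-2}(Q,\tau)$, with $c$ depending on $t_k$. For $Q<N$ the same holds because $H_{k-2}(Q,\tau)\le CN^2$.

*Step 3: a counting bound for the dates (7).* Write these dates as $(0,D\omega,D)$ with $\omega\in[0,1]^{k-2}$. We claim that, with $e=k-2$,

$$\#\{1\le p\le R:\langle p\omega\rangle\le2\epsilon\}\le CR\epsilon^{e}\qquad(R>0,\ 0<\epsilon\le1).\tag{20}$$

For $k=2$ the condition on $p\omega$ is empty and the claim is trivial. For $k\ge3$, the number 1 and the coordinates of $\omega$ form a basis of the real field $\mathbb Q(2^{1/(k-1)})$. Any such vector is badly approximable, that is, $\langle p\omega\rangle\ge cp^{-1/e}$ for all $p\ge1$ (Cassels, 1957, Chapter V). The points $p\omega$, $0\le p\le R$, are therefore $cR^{-1/e}$-separated on the torus. If $2\epsilon<cR^{-1/e}$, the set in (20) is empty. Otherwise, comparison of volumes gives (20).

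Fix $L$, and let $p(q)$ be an integer nearest to $qD/L$. If $p(q)=0$, then $\delta(q/L)\ge2qD$, so these $q$ contribute at most $D^{-2}$ to (17). For $0<\epsilon\le1$, let $\mathcal N(\epsilon)$ count the $q\le Q$ with $p(q)\ge1$ and $\delta(q/L)\le\epsilon$. For each such $q$, the integer $p=p(q)$ satisfies

$$|qD/L-p|\le\epsilon,\qquad\langle p\omega\rangle\le2\epsilon,\qquad p\le2qD/L\le8D\min(Q,\epsilon/\tau).$$

Each $p$ arises from at most $1+\epsilon/D$ values of $q$. By (20),

$$\mathcal N(\epsilon)\le C_0\,(D+\epsilon)\min(Q,\epsilon/\tau)\,\epsilon^{e},\tag{21}$$

where $C_0\ge1$ does not depend on $D,L,Q$ or $\tau$.

Suppose that $\mathcal N(\epsilon)\le2C_0m_d(\epsilon)$ on $(0,1]$ for some $d$. Consider the values $\delta(q/L)\le1$ with $p(q)\ge1$. The $i$th smallest of them is at least $\epsilon_i/(2C_0)$, because $\mathcal N(\epsilon)<i$ below that level. Values above one contribute at most $Q$ to (17). So (18) gives

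$$\Gamma(Q)\le C\{D^{-2}+H_d(Q,\tau)\}.\tag{22}$$

*Step 4: upper bounds.* For $k\ge3$, (21) gives $\mathcal N\le2C_0m_{k-2}$. Then (22) proves the upper bound in (ii). For $k=5$ it also proves the bound for the explicit dates in (iii).

For (i), let $d=k-1$ and $D=\epsilon_1/(4C_0)\le1/4$. For $\epsilon\ge D$, (21) gives $\mathcal N(\epsilon)\le2C_0m_d(\epsilon)$. In particular $\mathcal N(D)\le m_d(\epsilon_1)/2=1/2$, so $\mathcal N$ vanishes on $(0,D]$. Thus (22) holds with $d=k-1$. By (18), $D^{-2}\le CH_{k-1}(Q,\tau)$, which completes the proof of (i).

It remains to treat almost every $\omega\in[0,1]^3$. By the Borel–Cantelli lemma, almost every $\omega$ satisfies $\langle p\omega\rangle\ge cp^{-2/5}$ for all $p\ge1$. Schmidt (1964) proved the following for almost every $\omega\in[0,1]^3$: the number of $p\le R$ with $p\omega$ in a given box modulo one differs from $R$ times its volume by $O(\log^5(2R))$, uniformly over boxes. The count in (20) is therefore at most $C(R\epsilon^3+R^{1/10})$. It is zero unless $2\epsilon\ge cR^{-2/5}$, and in that case $R^{1/10}\le CR\epsilon^{9/4}$. Hence (20) and (21) hold with $e=9/4$, and (22) holds with $d=9/4>2$. This gives $\Gamma(Q)\le C(D^{-2}+Q)$. ∎
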